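# Boolean Chain Queries Can Be Pipelined, But Only Partly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds needed to evaluate a Boolean chain query whose $k$ inputs lie in order along a line of players. For a chain of $N\times N$ matrices over $\mathbb F_2$ with $k\le N$, Langberg, Li, Mani Jayaraman and Rudra [PODS 2019] showed that passing the partial product down the line, in $\Theta(kN)$ rounds, is optimal. Over the Boolean semiring, the known bounds for one-bit links were $\Omega(N)$ from cuts and $O(kN)$ from the same protocol.

We improve both by a polynomial in $k$, for $k\le N$. A randomized protocol evaluates the Boolean matrix chain in $\tilde O(N\sqrt k)$ rounds, and a path-shaped Boolean Conjunctive Query with $N$ tuples per relation in $\tilde O(Nk^{1/3})$ rounds. Our main result is that, for large $k$, both problems need $\Omega(Nk^{\alpha})$ rounds, where $\alpha>0$ is a small absolute constant. This holds even though $\tilde O(N)$ bits per link suffice to solve them. The upper and lower exponents do not match. The lower bound also applies to approximate marginals in chain graphical models, and it gives polynomial round lower bounds for directed reachability, exact distance and bipartite perfect matching in the broadcast congested clique.

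## 1 Introduction

In this paper, we ask whether a long sequence of semijoins has to be executed one step after another. We work in the synchronous network model of Chattopadhyay et al. [7], in which Langberg, Li, Mani Jayaraman and Rudra [17] studied Functional Aggregate Queries (FAQs). The players $P_0,\dots,P_{k+1}$ form a line, and each link carries $B$ bits per round. We consider two problems.

**Problem 1.1 (Boolean chain).** Player $P_0$ holds $\mathbf x\in\{0,1\}^N$, and $P_i$ holds $A_i\in\{0,1\}^{N\times N}$ for $i\in[k]$. Player $P_{k+1}$ must output $A_k\cdots A_1\mathbf x$ over the semiring $(\{0,1\},\vee,\wedge)$.

**Problem 1.2 (Path BCQ).** For $i\in[k]$, player $P_i$ holds a binary relation $R_i$ with at most $N$ tuples, over a domain of size $N^{O(1)}$. A designated player must answer the Boolean Conjunctive Query (BCQ)
$$q() :- \; R_1(z_0,z_1),\,R_2(z_1,z_2),\,\dots,\,R_k(z_{k-1},z_k).$$

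The semijoin algorithm [21] solves both. Each player waits for the set of surviving values, applies its own input, and forwards the result. Every link carries only $\tilde O(N)$ bits, but only one link is busy at a time, so the protocol takes $\tilde O(kN)$ rounds. Perfect pipelining would bring this down to $\tilde O(N)$.

### 1.1 Why these problems?

The results of [17] are of two kinds. For BCQs of bounded arity and degeneracy, they give nearly tight bounds under a *worst-case* assignment of relations to players. These bounds come from cuts across which a great deal of data must move. For the chain of Problem 1.1 over $\mathbb F_2$, they prove a $\Theta(kN)$ bound under the natural assignment, where no cut is congested and all the cost comes from waiting.

This leaves open whether waiting is also a real cost for BCQs, and any theory of BCQs under a given assignment has to settle that first. Neither method of [17] decides it. Cut arguments stop at $\tilde O(N)$. The argument over $\mathbb F_2$ uses the fact that a random matrix restores the entropy of the vector it multiplies. A uniformly random Boolean matrix sends a typical vector to the all-ones vector.

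### 1.2 Summary of Our Contributions

We show that the Boolean problems lie polynomially far from both extremes.

| Problem | Lower bound | Upper bound | Ref |
|---|---|---|---|
| Chain over $\mathbb F_2$ | $\Omega(kN)$ | $O(kN)$ | [17] |
| Problems 1.1 and 1.2, previously | $\Omega(N)$ | $\tilde O(kN)$ | disjointness, semijoins |
| Boolean chain | $\Omega(Nk^\alpha)$ | $\tilde O(Nk^{1/2})$ | Thms 1.3, 1.4 |
| Path BCQ | $\Omega(Nk^\alpha)$ | $\tilde O(Nk^{1/3})$ | Thms 1.3, 1.4 |

*Table 1: Randomized round complexity on a line, with $B=1$, large $k\le N$, and inputs assigned in order.*

**Theorem 1.3 (Upper bound).** Let $k\le N$ and $B=1$. There are randomized protocols for Problem 1.1 with $\tilde O(N\sqrt k)$ rounds and for Problem 1.2 with $\tilde O(Nk^{1/3})$ rounds.

Thus the $\Omega(kN)$ theorem of [17] fails over the Boolean semiring once $k$ exceeds a fixed power of $\log N$.

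**Theorem 1.4 (Lower bound).** There is an absolute constant $\alpha>0$ such that, for all sufficiently large $k$ and all $N\ge k$, every randomized protocol for Problem 1.1 or Problem 1.2 takes $\Omega(Nk^{\alpha}/B)$ rounds.

The proof gives $\alpha=10^{-5}$, which we have not tried to optimize. It works in a model much stronger than the line, and so has further consequences.

**Corollary 1.5.** For sufficiently large $k\le N$, the bound $\Omega(Nk^\alpha/B)$ also holds for:

1. estimating a variable marginal to additive error $1/5$ in a chain graphical model whose $k$ factors are $0/1$-valued, have at most $N$ non-zero entries each, and lie in order on the line;
2. Problem 1.1 on any network of constant maximum degree in which the matrices are at distinct nodes.

**Corollary 1.6.** In the broadcast congested clique with $\nu$ vertices and $B$-bit messages, directed $s$–$t$ reachability, exact undirected $s$–$t$ distance and bipartite perfect matching each need $\Omega(\nu^{\alpha}/B)$ rounds, even with randomization.

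## 2 Our Model and Overview of the Proofs

### 2.1 Our Model

**Model 2.1 (Line).** In each round, every player may send $B$ bits to each neighbor. Local computation is free, and the players share random bits. A protocol must be correct with probability at least $2/3$ on every input.

Our lower bound is proved in the following model.

**Model 2.2 (Blackboard).** In each round, all players simultaneously write one bit each on a board that everyone can read. The output is a function of the final board and the shared random bits. Computation and error are as in Model 2.1.

Both of our problems are reachability problems in a layered graph, where $P_i$ knows the arcs between layers $i-1$ and $i$. The rest of this section is informal.

### 2.2 Upper Bound

**Example 2.3.** Suppose every layer has one vertex with arcs to the whole next layer, and all other vertices are dead ends. If each player forwards reached vertices as it finds them, the useful vertex may be last in every queue. The search then takes about $kN$ rounds.

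To avoid such queues, the players need to know where vertices lead. We sample about $\sqrt k$ pivot vertices and compute their ancestors and descendants within intervals of doubling length. The labels from one scale split each search at the next scale into many searches of size $N\sqrt k$, which can run concurrently.

### 2.3 Lower Bound

Our basic gadget is a *site*. It holds many set disjointness instances, called *tracks*, over one common set of middle vertices. Deciding one track costs $\Omega(N)$ bits. If the players do not yet know which track matters, they must either wait or try many of them.

**Example 2.4.** Two tracks at a site interfere: a path can enter on one and leave on the other. If two routes meet at two sites, a path can switch routes at the first and switch back at the second. It then bypasses both disjointness instances.

We therefore need many routes to share each site while every switch of route remains useless. We give each route a position, a velocity and a height that grows as the square of the velocity. By convexity, a path that changes velocity ends up too high.

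The instance is recursive. Two smaller instances, the *guards*, determine a *key*. The key selects which of several overlapping smaller instances matters. The argument rests on two further ideas.

- **All levels share the same three coordinates.** Each level appends low-order digits to them. A choice made at one level can save less than one unit of height at the level above, and integrality erases that saving. The instance therefore grows by only a constant factor per level.
- **Each sub-instance has its own clock.** A key has constant length, so the players can try all its values, but the cost of guessing multiplies across levels. We run the clock of a sub-instance slowly while its key is unknown and quickly afterwards. These clocks are convex, which will imply that a track stays hidden among many others until just before its clock runs out.

With $J$ levels, the instance has $2^{O(J)}$ sites and needs $2^{\Omega(J)}N$ rounds.

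## 3 Preliminaries and Notation

The notation $\tilde O$ hides factors polylogarithmic in $N$. "With high probability" means with probability $1-N^{-c}$, for a constant $c$ of our choice. Information is measured in bits.

The Hellinger distance $h$ is given by $h^2(P,Q)=\frac12\sum_\omega(\sqrt{P(\omega)}-\sqrt{Q(\omega)})^2$. It is a metric, $h^2$ is jointly convex, and total variation distance is at most $\sqrt2\,h$.

**Lemma 3.1 ([5]).**

1. If $Z$ is a uniform bit and $\Pi$ has law $P_Z$, then $I(Z;\Pi)\ge h^2(P_0,P_1)$.
2. If $\Pi_{ab}$ is the law of the transcript of a private-coin two-party protocol on input bits $(a,b)$, then $h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})$.
3. If $Z_1,\dots,Z_m$ are independent given $D$, then $\sum_iI(Z_i;\Pi\mid D)\le I(Z_1,\dots,Z_m;\Pi\mid D)$.

We also use scheduling by random delays.

**Lemma 3.2 ([18, 11]).** Consider $N^{O(1)}$ protocols on a network of size $N^{O(1)}$, with messages of $O(\log N)$ bits. Suppose each takes at most $L$ rounds on its own, and together they send at most $C$ messages over each link, where $C,L\le N^{O(1)}$ are known. With shared randomness, they can all be run in $\tilde O(C+L)$ rounds with high probability.

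## 4 The Upper Bound

Consider a graph with layers $V_0=\{s\},V_1,\dots,V_m$, each of at most $N$ vertices. Players $Q_1,\dots,Q_m$ lie in order on the line, not necessarily adjacent, and $Q_i$ knows the arcs from $V_{i-1}$ to $V_i$. We call $Q_i$ and $Q_{i+1}$, where they exist, the *keepers* of $V_i$. The sets $\mathrm{Anc}(v)$ and $\mathrm{Desc}(v)$ of ancestors and descendants both contain $v$.

**Proposition 4.1.** If $k\le N$, then with high probability $Q_m$ can learn $\mathrm{Desc}(s)\cap V_m$ in $\tilde O(N\sqrt m)$ rounds.

*Proof.* Put $\Lambda=N\sqrt m$. Draw independent vertex sets $Z$ and $Z'$, each containing every vertex independently with probability $\Theta(\log N/\Lambda)$. The *pivots* are the vertices of $Z\cup Z'\cup\{s\}$. With high probability there are $d=\tilde O(\sqrt m)$ of them.

A *block* is an interval of layers. It is *labelled* if the keepers of each of its vertices know which pivots in the block are ancestors of that vertex and which are descendants. A block of two layers is known to one player, who labels it by sending $O(dN)$ bits to the other keepers.

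We show how to merge two labelled blocks that share an end layer in $\tilde O(\Lambda)$ rounds. Merges at the same scale run in parallel, since each layer lies in at most two blocks. After $\lceil\log m\rceil$ scales the whole graph is labelled, which suffices.

By symmetry, it is enough to compute, for each pivot $u$ of the left block, the set $R$ of its descendants in the right block. Let $S$ be the part of $R$ in the shared layer, which the keepers of that layer know. Working inside the right block, define
$$U=R\setminus \mathrm{Desc}(Z\cap R),\qquad U'=U\setminus\mathrm{Anc}(Z'\cap U).$$
With high probability, for all vertices $u$ and all blocks,
$$|\mathrm{Anc}(v)\cap R|\le\Lambda\ \text{ for } v\in U,\qquad |\mathrm{Desc}(v)\cap U|\le\Lambda\ \text{ for } v\in U'. \tag{1}$$
Indeed, the first set is independent of $Z$ and misses it. The second is independent of $Z'$ and misses it. A union bound over $N^{O(1)}$ choices gives (1).

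The keepers mark the vertices of $R$ in three steps, with separate marks for each $u$.

1. The labels of $S$ determine which pivots lie in $R$. This list is broadcast in the block, and all keepers mark $R\setminus U$ from their labels. The list $Z'\cap U$ is then broadcast as well. For all $u$ together, this takes $\tilde O(d^2+k)$ rounds.
2. For each $v\in Z'\cap U$, a *job* marks $F_v=\mathrm{Anc}(v)\cap R$. It starts at the unmarked ancestors of $v$ that are in $S$ or have a marked in-neighbor, and follows arcs into unmarked ancestors of $v$. After this step, the unmarked part of $R$ is $U'$.
3. For each $v\in U'$ that is in $S$ or has a marked in-neighbor, a job marks the set $F_v$ of vertices reachable from $v$ inside $U'$. It follows arcs from $v$ through unmarked vertices. These sets cover $U'$.

In steps 2 and 3, a job started after some others have finished visits exactly the unmarked part of its set $F_v$. It sends the name of each visited vertex once, from the left keeper to the right keeper. By (1), a job on its own takes $\tilde O(\Lambda+k)$ rounds.

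Within each of these two steps, give the jobs independent uniform ranks in $[0,1]$. Let $\nu$ be the number of vertices. Batch $i$, for $0\le i\le\lceil\log\nu\rceil$, runs the remaining jobs of rank at most $2^i/\nu$. Marks are updated between batches.

Suppose a vertex lies in $f$ of the sets $F_v$, and let $c$ be a large constant. If $f2^i/\nu\le c\log N$, then with high probability $O(\log N)$ jobs of batch $i$ visit the vertex. Otherwise, with high probability an earlier batch has already marked it. So, over all pivots $u$, a batch sends $\tilde O(dN)$ messages per link. By Lemma 3.2 it takes $\tilde O(dN+\Lambda+k)=\tilde O(\Lambda)$ rounds. ∎

*Proof of Theorem 1.3.* For Problem 1.1, regard $\mathbf x$ as the arcs out of $s$, take $m=k+1$, and forward the result to $P_{k+1}$.

For Problem 1.2, split the players into groups of $\lceil k^{1/3}\rceil$ consecutive players. Each group sends its relations to one member in $\tilde O(Nk^{1/3})$ rounds, and that member composes them. The layer after a group consists of the at most $N$ values in the second column of its last relation. These values are sent to the next group. In the first group, all values of $z_0$ are identified with $s$. Now apply Proposition 4.1 with $m=O(k^{2/3})$ and forward the answer. ∎

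## 5 The Lower Bound

A *site* has $n$ *middle vertices* and any number of *tracks*. A track $\tau$ has an entry port, an exit port, and input strings $X^\tau,Y^\tau\in\{0,1\}^n$. There is an arc from the entry port to middle vertex $j$ if $X^\tau_j=1$, and from $j$ to the exit port if $Y^\tau_j=1$. Every site has its own two players: an Alice who holds all its strings $X^\tau$, and a Bob who holds all its strings $Y^\tau$.

A *layout* consists of sites, additional vertices called *terminals*, and fixed arcs called *wires*. Wires run between *public vertices*, meaning ports and terminals. The task is to decide whether a designated source reaches a designated sink.

Throughout this section, $J$ is a large integer, $n\ge14400$, and
$$\rho=\tfrac{17}{16},\quad T=\lfloor\rho^{J/2}\rfloor,\quad \Delta=\lfloor n/14400\rfloor,\quad g=2J,\quad W=2^{500},\quad K=3W .$$

**Theorem 5.1.** For every sufficiently large $J$ there is a layered layout with at most $2^{2002J}$ public vertices such that, for every $n\ge 14400$, deciding reachability in Model 2.2 takes more than $T\Delta$ rounds.

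We first build the layout and determine what it computes. We then define the hard distribution and the clocks, and finally analyze protocols.

### 5.1 The layout

A *key* is an integer triple $\theta=(\theta_1,\theta_2,\theta_3)$ with $0\le\theta_1,\theta_2<W$ and $0\le\theta_3<W^2$. There are $W^4$ keys.

Take the tree of depth $J$ in which each internal node $p$ has children $(p,L,\theta)$, $(p,M,\theta)$ and $(p,R,\theta)$ for every key $\theta$. The $L$- and $R$-children are the *guards* of $p$. The *pattern* of a node is the word over $\{L,M,R\}$ along its path from the root. Its *class* is its pattern together with the keys at the $L$- and $R$-steps.

**Wires at internal nodes.** Every node has two terminals, its source and its sink. Those of the root are the designated ones. For each internal node $p$ and key $\theta$, four wires place $(p,L,\theta)$, $(p,M,\theta)$ and $(p,R,\theta)$ in series, in this order, between the source and sink of $p$.

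**Tracks.** Every leaf has $4g$ tracks, one of each *type* $(s,a,b)\in[g]\times\{0,1\}^2$. We call $s$ the *stage*. Within a leaf, wires lead

- from the source to the entries of types $(1,0,b)$;
- from the exit of type $(s,a,b)$ to the entries of types $(s+1,b,b')$, for $s<g$;
- from the exits of types $(g,a,0)$ to the sink.

**Coordinates.** Every node has integer coordinates $(x,v,y)$, its position, velocity and height. The root has $(0,0,0)$. If $p$ has $(x,v,y)$, its children have
$$\begin{aligned}
(p,L,\theta)&:\ \big(5x,\ \ v,\ \ 5y\big),\\
(p,M,\theta)&:\ \big(K(5x+2v)+\theta_1,\ \ Kv+\theta_2,\ \ K^2(5y+2v^2)+2Kv\theta_1+\theta_3\big),\\
(p,R,\theta)&:\ \big(5x+4v,\ \ v,\ \ 5y+4v^2\big).
\end{aligned}\tag{2}$$

**Sites.** For a leaf of class $\kappa$ with coordinates $(x,v,y)$, the track of type $(s,a,b)$ is placed at the site named
$$\big(\kappa,\ s,a,b,\ (g+1)x+sv,\ (g+1)y+sv^2\big). \tag{3}$$

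Tracks at one site have the same pattern and stage, so the graph is layered. The tracks of a single leaf lie at distinct sites. The number of public vertices is at most $(8g+4)(3W^4)^J\le2^{2002J}$.

**Lemma 5.2.**

1. Distinct nodes of the same class have distinct coordinates.
2. Fix a type, and a pattern of length $J$ with $m$ letters $M$. The tracks of that type in leaves of that pattern occupy at most $(g+1)^2\,675^J\,W^{4J-m}$ sites.

*Proof.* The coordinates of a guard determine those of its parent, and its key is part of its class. For an $M$-child, the velocity determines $v$ and $\theta_2$. The position then determines $x$ and $\theta_1$, and the height determines $y$ and $\theta_3$. Part 1 follows by induction on depth.

Induction using (2) also shows that a node at depth $i$ with $m$ letters $M$ satisfies
$$0\le v<K^m,\qquad 0\le x\le(5^i-1)K^m,\qquad 0\le y\le(5^i-1)K^{2m}.$$
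So within one class, the last two entries of (3) take at most $(g+1)^2\,25^JK^{3m}$ pairs of values. The pattern has $W^{4(J-m)}$ classes, and $K^{3m}\le27^JW^{3m}$. ∎

### 5.2 What the layout computes

Let $z_\tau=1$ if $X^\tau$ and $Y^\tau$ have a common $1$, and $z_\tau=0$ otherwise. A leaf is *open* if there are bits $a_0,\dots,a_g$ with $a_0=a_g=0$ such that its tracks of types $(s,a_{s-1},a_s)$ all have $z_\tau=1$. An internal node is *open* if, for some key, all three children with that key are open. We call $z$ *regular* if, at every internal node, all open guards have the same key.

**Lemma 5.3.** If $z$ is regular, the designated source reaches the designated sink if and only if the root is open.

*Proof.* The source of an open node reaches its sink, by induction on the tree. For the converse, define the *excess* from a point $(x,y)$ of the plane to a point $(x',y')$ as $y'-y-(x'-x)^2$. A node with coordinates $(x,v,y)$ *starts* at $(x,y)$ and *ends* at $(x+v,y+v^2)$. Let $e(p,q)$ be the excess from the start of $p$ to the end of $q$. It is an integer, and $e(p,p)=0$.

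For a class $\kappa$, let $\Gamma_\kappa$ be the part of the graph built from the nodes of class $\kappa$ and their descendants. By (3), its sites are not used elsewhere. So a path can leave $\Gamma_\kappa$ only at the sink of a node of class $\kappa$. We prove the following claim from the leaves upward. Applied to the root, it gives the lemma.

> If $p,q$ have class $\kappa$ and $\Gamma_\kappa$ has a path from the source of $p$ to the sink of $q$, then $e(p,q)\ge0$. If $e(p,q)=0$, then $p=q$ and $p$ is open.

Write $w=x_q+v_q-x_p$.

*Leaves.* The path uses wires of leaves $p=p_0,p_1,\dots,p_g=q$, where $p_{s-1}$ and $p_s$ share a site at stage $s$. Telescoping (3) gives
$$(g+1)w=\sum_{s=0}^g v_{p_s},\qquad (g+1)(y_q+v_q^2-y_p)=\sum_{s=0}^g v_{p_s}^2 .$$
Hence $e(p,q)$ is the variance of these velocities, which is non-negative. If it is zero, the velocities agree. Then (3) forces the positions and heights to agree, so all the $p_s$ coincide by Lemma 5.2. The path enters and leaves each site on the same track, and therefore $p$ is open.

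*Internal nodes.* There are nodes $p',q'$ of class $\kappa$ and keys $\theta,\theta'$ such that the path has three parts, joined by wires:

- from the source of $(p,L,\theta)$ to the sink of $(p',L,\theta)$;
- from the source of $(p',M,\theta)$ to the sink of $(q',M,\theta')$;
- from the source of $(q',R,\theta')$ to the sink of $(q,R,\theta')$.

The induction hypothesis applies to each part. List the start and end points of the three parts in order, and rescale the middle two by $(x,y)\mapsto(x/K,y/K^2)$. Let $w_1,\dots,w_5$ be the position increments between consecutive points, and let $e_1,\dots,e_5$ be the excesses. The first point is five times the start of $p$, and the last is five times the end of $q$. Hence $\sum_i w_i=5w$ and
$$5\,e(p,q)=\sum_{i=1}^5(w_i-w)^2+\sum_{i=1}^5e_i. \tag{4}$$

By induction, $e_1$ and $e_5$ are non-negative integers, and $e_3\ge0$. Substituting (2) gives
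$$e_2=\frac{\theta_3-\theta_1^2}{K^2},\qquad e_4=-\frac{(\theta_1'+\theta_2')^2+(\theta_2')^2+\theta_3'}{K^2}.$$
So $e_2+e_4\ge-7W^2/K^2>-1$. Since $e(p,q)$ is an integer, (4) shows that it is non-negative.

Suppose $e(p,q)=0$. Every non-negative term on the right of (4) is then less than $1$. In particular $e_1=e_5=0$. By induction, $p'=p$ and $q'=q$, and the guards $(p,L,\theta)$ and $(q,R,\theta')$ are open. Now $w_1=v_p$ and $w_5=v_q$ are integers, so both equal $w$. This gives $x_p=x_q$, and then $e(p,q)=0$ gives $y_p=y_q$. Thus $p=q$ by Lemma 5.2.

Regularity now gives $\theta=\theta'$. The second part of the path joins the source of $(p,M,\theta)$ to its own sink, so it has excess zero. That child is therefore open, and so is $p$. ∎

### 5.3 The hard distribution

**Inputs given the bits.** Given $z$, the tracks receive independent inputs. For each track $\tau$ and each $j\in[n]$, independently, a fair coin $D^\tau_j$ selects one of $X^\tau_j,Y^\tau_j$. The selected bit is uniform and the other is $0$. If $z_\tau=1$, one uniformly chosen coordinate is then overwritten with $(1,1)$.

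Let $D$ consist of all the coins $D_j^\tau$ and all overwritten positions. Given $z$ and $D$, all input bits are independent.

**The bits of a leaf.** A leaf is *null* if all its bits are $0$. To set a leaf *on*, draw uniform $c_1,\dots,c_g\in\{0,1\}$ of even parity, and give type $(s,a,b)$ the bit $1$ exactly when $a\oplus b=c_s$. To set it *off*, do the same with odd parity. Of these three states, only *on* is open.

Let $\mathrm{On}_0$ and $\mathrm{Off}_0$ be the laws of an on and an off leaf. Under the *decoy* law $\mathrm{Dec}_0$, the leaf is null or off with probability $1/2$ each.

**The bits of a subtree.** For a node $i\ge1$ levels above the leaves, choose a uniform key $\theta$ and sample the children independently. Children with other keys have law $\mathrm{Dec}_{i-1}$. The children with key $\theta$ are sampled as follows.

| Law | Both guards | $M$-child |
|---|---|---|
| $\mathrm{On}_i$ | $\mathrm{On}_{i-1}$ | $\mathrm{On}_{i-1}$ |
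| $\mathrm{Off}_i$ | $\mathrm{On}_{i-1}$ | $\mathrm{Off}_{i-1}$ |
| $\mathrm{Key}_i$ | $\mathrm{On}_{i-1}$ | $\mathrm{Dec}_{i-1}$ |
| $\mathrm{Void}_i$ | $\mathrm{Dec}_{i-1}$ | $\mathrm{Dec}_{i-1}$ |

Finally, $\mathrm{Dec}_i=\frac13(\mathrm{Off}_i+\mathrm{Key}_i+\mathrm{Void}_i)$.

By induction, all these laws produce regular $z$. The node is always open under $\mathrm{On}_i$ and never open under the others. By Lemma 5.3, a correct protocol must distinguish $\mathrm{On}_J$ from $\mathrm{Off}_J$.

In a sample from $\mathrm{On}_J$, the *spine* is the ternary tree obtained by following the chosen keys from the root. It has exactly one leaf $\ell_\sigma$ of each pattern $\sigma\in\{L,M,R\}^J$. Distinct spine leaves use disjoint sets of sites. The *center* of a spine node is the spine leaf reached from it by $M$-steps only. Switching the center off turns $\mathrm{On}_i$ into $\mathrm{Off}_i$.

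### 5.4 Clocks

Let $\psi(w)=\max\{w/2,\ 8w-15/2\}$. Its slope changes from $1/2$ to $8$ at $w=1$, and $\psi(\rho)=1$.

Give each node a *clock* $\varphi:[0,\infty)\to[0,\infty)$. The clock of the root is the identity. If $p$ has clock $\varphi_p$, its guards have clock $\rho\varphi_p$ and its $M$-children have clock $\psi(\rho\varphi_p)$. Every clock is convex, strictly increasing and zero at zero, and depends only on the pattern.

A node is *due* at the time its clock reaches $1$. An $M$-child is due at the same time as its parent, and the guards are due earlier. For an integer $t\ge0$:

- a leaf is *pending at $t$* if its due time is at least $(t+1)/T$;
- an internal node is *resolved at $t$* if the due time of its guards is at most $t/T$.

Fix $t$ and a pattern $\sigma$ whose leaves are pending at $t$. No descendant is due later than its ancestor. So at every resolved ancestor of $\ell_\sigma$, the path to $\ell_\sigma$ takes an $M$-step.

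Define a set $S(\sigma,t)$ of at most $2J$ spine leaves. For each unresolved proper ancestor of $\ell_\sigma$, it contains the centers of the two spine children that are not on the path to $\ell_\sigma$. These leaves are due after time $t/T$. If $t\ge1$, they are therefore pending at $t-1$.

Now sample from $\mathrm{On}_J$, switch off the leaves of $S(\sigma,t)$, and make $\ell_\sigma$ null. Let $Q_{\sigma,t}$ be the joint law of the resulting bits $z$ and the leaf $\ell_\sigma$. The next lemma says that even full knowledge of $z$ leaves many candidates for $\ell_\sigma$ at a typical site.

**Lemma 5.4.** Let $\sigma$ be pending at $t$. Suppose the numbers $\iota_\tau(z)\ge0$ sum to at most $T$ over the tracks of each site, for every $z$. Fix a type, and let $\tau(\ell)$ be the track of that type in leaf $\ell$. Then
$$\mathbb E_{(z,\ell)\sim Q_{\sigma,t}}\big[\iota_{\tau(\ell)}(z)\big]\le 2(g+1)^2\,100^{-J}.$$

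*Proof.* Among the $M$-steps of $\sigma$, let $r$ be the number taken from resolved nodes and $u$ the number taken from unresolved nodes. By the chain rule, the clock of $\ell_\sigma$ has right derivative $\rho^J2^{3r-u}$ at $t/T$. This clock is convex and stays in $[0,1]$ until $(t+1)/T$, so the derivative is at most $T$. Hence $2^{3r-u}\le\rho^{-J/2}$, and
$$W^{3r-u}\le\rho^{-250J}\le1900^{-2J}. \tag{5}$$

Next we show that for all $z$ and $\ell$,
$$Q_{\sigma,t}(z,\ell)\le2\cdot27^J\,W^{-4(J-r)}\,\mathrm{Dec}_J(z). \tag{6}$$
Let $Q_i$ be the corresponding joint law for the subtree of the ancestor $i$ levels above the leaf. We prove $Q_i(z,\ell)\le C_i\,\mathrm{Dec}_i(z)$ by induction, starting from $C_0=2$. The leaf $\ell$ determines the key $\theta$ at the top of the subtree, and that key has probability $W^{-4}$.

- If the ancestor is unresolved, its two other spine children have law $\mathrm{Off}_{i-1}\le3\,\mathrm{Dec}_{i-1}$. Hence
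$$Q_i(z,\ell)\le 9W^{-4}C_{i-1}\,\mathrm{Void}_i(z)\le27W^{-4}C_{i-1}\,\mathrm{Dec}_i(z).$$
- If it is resolved, both spine guards have law $\mathrm{On}_{i-1}$ and $\ell$ lies below the $M$-child. Keeping only the term for $\theta$ in the mixture $\mathrm{Key}_i$ gives
$$Q_i(z,\ell)\le C_{i-1}\,\mathrm{Key}_i(z)\le3C_{i-1}\,\mathrm{Dec}_i(z).$$

Exactly $r$ ancestors are resolved, so (6) follows.

For every $z$, Lemma 5.2 bounds the sum of $\iota_{\tau(\ell)}(z)$ over leaves of pattern $\sigma$ by $T(g+1)^2675^JW^{4J-r-u}$. With (6), the expectation is at most
$$2(g+1)^2\,135^{2J}\,T\,W^{3r-u}.$$
Now use (5) and $T\le1.04^J$. ∎

### 5.5 What a protocol learns about a track

Fix a deterministic blackboard protocol with $T$ *phases* of $\Delta$ rounds each. Let $P_z$ denote probability given the bits $z$.

A board $\pi$ determines, for each player, the set of inputs consistent with the bits that player wrote. So each site has a rectangle $R_\pi$ of consistent input pairs, and
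$$P_z(\pi)=\prod_{\text{sites}}P_z(R_\pi). \tag{7}$$
The factor for a site depends on $z$ only through that site's bits.

Fix a track $\tau$ and the bits of the other tracks at its site. Let $\lambda_\tau^0(R)$ and $\lambda_\tau^1(R)$ be the probabilities of a rectangle $R$ when $z_\tau=0$ and $z_\tau=1$. Define
$$\Phi^0_\tau(R)=|\lambda^1_\tau(R)-\lambda^0_\tau(R)|,\qquad \Phi^{i+1}_\tau(R)=\max\sum_{R'}\Phi^i_\tau(R').$$
The maximum is over all ways of splitting each side of $R$ into two, and the sum is over the four resulting rectangles. Thus $\Phi^i_\tau$ measures the best distinction that $i$ more rounds can achieve.

We say that $\pi$ *exposes* $\tau$ if $\Phi^\Delta_\tau(R_\pi)>\lambda^0_\tau(R_\pi)/5$. This condition does not depend on $z_\tau$ or on the bits at other sites. A board exposes a leaf if it exposes one of its tracks.

The first lemma shows that an unexposed leaf stays hidden for one more phase.

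**Lemma 5.5.** Fix a leaf $\ell$ and all bits outside it. Let $P_{\rm on}$ and $P_{\rm off}$ be the laws of the board with $\ell$ on and off. Let $E$ be a set of boards after $t$ phases, none of which exposes $\ell$. Then
$$\sum_{\pi'}|P_{\rm on}(\pi')-P_{\rm off}(\pi')|\le2^{1-g},$$
where $\pi'$ ranges over the one-phase extensions of boards in $E$.

*Proof.* Let $q_s^c$ be the product of the four factors of (7) for stage $s$ of $\ell$ when $c_s=c$. Let $F$ be the product over the sites that $\ell$ does not use. Summing over even and odd parities gives
$$P_{\rm on}-P_{\rm off}=2^{1-g}\,F\prod_{s=1}^g(q_s^0-q_s^1).$$

In each stage, substitute $\lambda^1=\lambda^0+(\lambda^1-\lambda^0)$. The term consisting of four factors $\lambda^0$ cancels. So $|q_s^0-q_s^1|$ is at most a sum of six products, each with one factor $\lambda^0_\tau$ or $\Phi^0_\tau$ per track. Four of them have one factor $\Phi^0$, and two have two. Expanding over all stages gives a sum of products with one factor per site.

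Consider one such product, summed over the extensions of a board $\pi\in E$. In a single round, the current board determines how each site's rectangle splits. The sum over the next board therefore factors over sites. Probabilities add up over a split, and the values $\Phi^i$ add up to at most $\Phi^{i+1}$. By backward induction over $\Delta$ rounds, the sum is at most the same product evaluated at $\pi$, with $\Phi^\Delta$ in place of $\Phi^0$.

Since $\pi$ does not expose $\ell$, its total contribution is at most
$$2^{1-g}\left(\tfrac45+\tfrac2{25}\right)^gP_{\rm null}(\pi)\le 2^{1-g}P_{\rm null}(\pi),$$
where $P_{\rm null}$ is the law with $\ell$ null. Sum over $\pi\in E$. ∎

We next recall the disjointness argument of [5] in the form we need.

**Lemma 5.6.** Let $z_\tau=0$, and let $z'$ be $z$ with that bit changed to $1$. For any deterministic blackboard protocol with final board $\Pi$,
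$$h^2(P_z,P_{z'})\le\frac8n\,I_z(X^\tau,Y^\tau;\Pi\mid D).$$

*Proof.* Fix $j\in[n]$ and all of $D$ except $D^\tau_j$. The input bits other than $X^\tau_j,Y^\tau_j$ are independent and can be treated as private coins. Regard the Alice of $\tau$ as one party and all other players as the second.

Let $\Pi_{ab}$ be the law of the board when $(X_j^\tau,Y_j^\tau)=(a,b)$, and put $\gamma=h^2(\Pi_{00},\Pi_{10})+h^2(\Pi_{00},\Pi_{01})$. Lemma 3.1 gives
$$I(X_j^\tau,Y_j^\tau;\Pi\mid D_j^\tau)\ge\gamma/2,\qquad h(\Pi_{00},\Pi_{11})=h(\Pi_{01},\Pi_{10})\le\sqrt{2\gamma}.$$
For $\bar\Pi=\frac12\Pi_{00}+\frac14\Pi_{10}+\frac14\Pi_{01}$, convexity gives $h^2(\bar\Pi,\Pi_{00})\le\gamma/4$. By the triangle inequality, $h^2(\bar\Pi,\Pi_{11})\le4\gamma$.

Averaging over $j$ and the fixed part of $D$ turns $\bar\Pi$ into $P_z$ and $\Pi_{11}$ into $P_{z'}$. Convexity and Lemma 3.1(3) complete the proof. ∎

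For our fixed protocol, set $\iota_\tau(z)=\frac1nI_z(X^\tau,Y^\tau;\Pi\mid D)$ if $z_\tau=0$, and $\iota_\tau(z)=0$ otherwise.

**Lemma 5.7.**

1. For every $z$, the numbers $\iota_\tau(z)$ sum to at most $T$ over the tracks of each site.
2. Let leaf $\ell$ be null in $z$, and let $t\le T$. If $\ell$ is changed to off, the board after $t$ phases exposes $\ell$ with probability at most $90\sum_{\tau\in\ell}\sqrt{\iota_\tau(z)}$.

*Proof.* Given $D$, the players' inputs are independent, and they remain so given the board. In each round, therefore, only the two bits written at a site add information about its inputs. The total is at most $2T\Delta\le Tn$. Part 1 follows from Lemma 3.1(3).

For part 2, fix $\tau\in\ell$ and write $\iota=\iota_\tau(z)$. Let $E$ be the set of $t$-phase boards that expose $\tau$, and put $\varepsilon=P_z(E)$.

Modify the protocol after phase $t$. If the board is in $E$, the two players of $\tau$ run the $\Delta$ rounds that attain $\Phi_\tau^\Delta$. All other bits written after phase $t$ are zero. Under $P_z$, this protocol reveals at most $n\iota+2\varepsilon\Delta$ bits about $(X^\tau,Y^\tau)$ given $D$. Let $\delta$ be twice the squared Hellinger distance between its boards for $z_\tau=0$ and $z_\tau=1$. Lemma 5.6 gives
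$$\delta\le16\iota+32\varepsilon\Delta/n\le16\iota+\varepsilon/450.$$

By the definition of exposure, the two laws differ by at least $\varepsilon/5$ in $\ell_1$ norm on the extensions of $E$. Use
$$|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$$
and Cauchy–Schwarz to obtain $\varepsilon/5\le2\sqrt{\varepsilon\delta}+\delta$. This forces $\delta\ge\varepsilon/225$. Hence $\varepsilon\le7200\iota$, and $\varepsilon\le\sqrt\varepsilon\le85\sqrt\iota$.

It remains to change $\ell$ from null to off in the original protocol. By Lemma 5.6, changing $z_\tau$ alone moves the law of the board by at most $4\sqrt{\iota_\tau(z)}$ in total variation. The tracks of $\ell$ are at distinct sites. So by (7), the likelihood ratios $r_\tau$ of these single changes multiply on the support of $P_z$. We have
$$\Big(1-\prod_\tau r_\tau\Big)_+\le\sum_\tau(1-r_\tau)_+ .$$
Taking expectations under $P_z$ shows that changing any set of bits of $\ell$ moves the law by at most $4\sum_{\tau\in\ell}\sqrt{\iota_\tau(z)}$. Add this to the union bound over $\tau\in\ell$. ∎

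### 5.6 Putting everything together

*Proof of Theorem 5.1.* Suppose a protocol with $T\Delta$ rounds has error at most $1/3$. Fix its random bits so that its acceptance probability under $\mathrm{On}_J$ exceeds that under $\mathrm{Off}_J$ by at least $1/3$.

Run it under $\mathrm{On}_J$. For $0\le t<T$, say that the run is *bad at $t$* if the board after $t$ phases exposes a spine leaf that is pending at $t$.

Condition on the spine and on all bits outside the spine leaves. Spine leaves use disjoint sites, so each event "the board exposes $\ell_\sigma$" is now a fixed set of boards. These sets do not change when we alter the states of spine leaves.

Fix $t$ and a pattern $\sigma$ pending at $t$. Let $\beta(\sigma,t)$ be the probability that the run is not bad before $t$ and exposes $\ell_\sigma$ at $t$. Switch off $\ell_\sigma$ and the leaves of $S(\sigma,t)$, one at a time.

If $t=0$, the board is empty and the probability does not change. If $t\ge1$, all these leaves are pending at $t-1$. None of them is then exposed after $t-1$ phases of a run that is not yet bad. By Lemma 5.5, averaged over the bits of the other spine leaves, each switch changes the probability by at most $2^{1-g}$.

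After the switches, drop the requirement that the run was not bad earlier, and apply Lemma 5.7(2). Removing the conditioning gives
$$\beta(\sigma,t)\le(2J+1)2^{1-g}+90\ \mathbb E_{(z,\ell)\sim Q_{\sigma,t}}\sum_{\tau\in\ell}\sqrt{\iota_\tau(z)}.$$
By Lemma 5.7(1), Lemma 5.4 and Jensen's inequality, the second term is at most $720\,g(g+1)10^{-J}$.

There are at most $3^JT\le3.1^J$ pairs $(\sigma,t)$, and $2^{-g}=4^{-J}$. Summing over them shows that the run is ever bad with probability $o(1)$ as $J\to\infty$, uniformly in $n$.

The center of the root is due at time $1$, so it is pending at $T-1$. Apply Lemma 5.5 to this leaf and the boards that are never bad. Switching it off turns $\mathrm{On}_J$ into $\mathrm{Off}_J$, so
$$\Pr_{\mathrm{On}_J}[\text{accept}]\le\Pr_{\mathrm{Off}_J}[\text{accept}]+2^{1-g}+o(1).$$
For large $J$ this contradicts the gap of $1/3$. ∎

## 6 From the Blackboard to Networks

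*Proof of Theorem 1.4.* Let $J$ be the largest integer with $3\cdot2^{4004J}\le k$, and put $n=\lfloor N/3\rfloor$. Then $T=\Omega(k^\alpha)$ for $\alpha=10^{-5}$. We encode the layout as a path query whose domain consists of the public vertices and $[n]$.

Let $C$ be the reflexive transitive closure of the wires, as a relation on public vertices. The first relation is $\{(\text{source},\text{source})\}$. Then take the sites in layer order, and for each site append:

1. the relation $C$;
2. for each of its tracks $\tau$, the identity relation together with the pairs $(\text{entry of }\tau,\,j)$ for which $X_j^\tau=1$;
3. for each of its tracks $\tau$, the identity relation together with the pairs $(j,\,\text{exit of }\tau)$ for which $Y_j^\tau=1$.

Finish with $C$ and enough copies of $\{(\text{sink},\text{sink})\}$ to reach $k$ relations. The domain and every relation have size less than $N$.

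The relation $C$ discards the values in $[n]$, so middle vertices of different sites cannot be confused. Hence the join is non-empty exactly when the source reaches the sink. Reading the relations as matrices and taking $\mathbf x$ to be all ones gives an instance of Problem 1.1. Its output is non-zero in exactly the same case.

The relations of each Alice occupy an interval of the line, and so do those of each Bob. Attach the remaining players, whose inputs are fixed, to adjacent intervals. Each blackboard player simulates its interval and writes the at most $2B$ bits that leave it in each round. A line protocol with $R$ rounds thus gives a blackboard protocol with $2BR+1$ rounds, the last of which announces the answer. Theorem 5.1 yields
$$R\ge \frac{T\Delta}{2B}=\Omega(Nk^\alpha/B).\qquad ∎$$

*Proof of Corollary 1.5.* For part 1, add a new value $*$ and the tuple $(*,*)$ to every relation, and use the indicators of the relations as factors. The marginal probability of $z_0=*$ is $1$ if the original join is empty, and at most $1/2$ otherwise.

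For part 2, multiply the matrices of each Alice into a single matrix, do the same for each Bob, and pad with identity matrices. Each blackboard player now simulates one node and writes its $O(B)$ outgoing bits per round. All other nodes have fixed inputs, so everyone can simulate them from the board. ∎

In the broadcast congested clique, each vertex knows its incident arcs and broadcasts $B$ bits per round to all vertices.

*Proof of Corollary 1.6.* Take $n=2^{2002J}$, and split every middle vertex into two copies joined by a fixed arc. The graph has at most $3n^2$ vertices. Choose $J$ as large as $\nu$ permits and pad with isolated vertices.

Each Alice simulates her entry ports and first copies. Each Bob simulates his second copies and exit ports. All other vertices have fixed neighborhoods, so everyone can simulate them. One broadcast round costs at most $2nB$ blackboard rounds. Theorem 5.1 therefore gives the bound $\Omega(T/B)=\Omega(\nu^\alpha/B)$ for reachability.

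The graph is layered. So the source reaches the sink exactly when their undirected distance equals the difference of their layer numbers.

For matching, replace each vertex $v$ by $v^-$ and $v^+$, keeping only $v^+$ for the source and only $v^-$ for the sink. Join $v^-$ to $v^+$ whenever both exist, and join $u^+$ to $v^-$ for every arc $(u,v)$. This bipartite graph has a perfect matching exactly when the source reaches the sink. Each original vertex can simulate its two copies. ∎

## 7 Related Work

**Queries on networks.** The closest work is [17], which introduced the matrix chain on a line and showed that cut bounds [7] are not tight for it over $\mathbb F_2$. Hu, Koutris and Blanas [15] prove placement-dependent bounds for intersection, Cartesian product and sorting on tree networks. Those tasks do not involve long chains of dependent steps.

**Hiding paths in graphs.** The use of convexity to force straight paths goes back to Behrend [6], and Hesse [13] used it for directed reachability. Assadi and Raz [2], Chen et al. [8], and Assadi and Sundaresan [3] select one of many overlapping instances by gadgets that are themselves hard to read. Our guards follow that idea. Their recursions gain one streaming pass per level. In ours, the time grows by a constant factor per level, which requires the shared coordinates (2) and the clocks. Our parity gadget follows the XOR amplification of [4, 8], and Lemma 5.6 is the argument of [5].

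Theorem 5.1 uses a bandwidth limit for each player, so it does not imply a streaming lower bound. See [12, 14] for that model.

**Broadcast congested clique.** Earlier round lower bounds include $\Omega(\log\nu/B)$ for connectivity [19], and $\Omega(\log\log\nu)$ for maximal independent set and approximate matching with polylogarithmic messages [1]. We know of no published polynomial bound for the problems in Corollary 1.6.

**Parallel reachability.** Random pivots are standard in this area [20, 10, 16], and our batching of searches by random rank follows Cohen [9]. The additional constraint in Section 4 is that the work for each layer must cross a fixed link.

## 8 Future Work

- Determine the exponent of $k$. Our bounds place it in $[\alpha,1/2]$ for Problem 1.1 and in $[\alpha,1/3]$ for Problem 1.2.
- Decide whether approximate marginals in chain graphical models admit a polynomial speedup like that of Theorem 1.3.
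- Characterize the round complexity of acyclic BCQs under a given assignment. Theorems 1.3 and 1.4 show that neither the cut bound nor the cost of the semijoin schedule is the answer.
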